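# Near-Minimization of the Tikhonov Functional by a Frozen Newton Iteration for a Class of Degenerate Hammerstein Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ill-posed equation $Kf(x)=y$ on the $d$-dimensional torus. The linear operator $K$ smooths by exactly $a>0$ derivatives, and $f$ is an increasing function whose derivative is bounded by a multiple of its divided differences. Every strictly increasing polynomial is admitted, so range invariance and the tangential cone condition may both fail. For $s\ge a$ with $s+a>d$, we prove that a damped frozen Gauss-Newton iteration converges from every starting point in $H^s$, and that its limit minimizes the generally nonconvex Tikhonov functional with $H^s$ penalty globally, up to a constant factor. The factor is independent of the data and of the regularization parameter. With an a priori choice of the parameter, or a discrepancy principle with a sufficiently large constant, the $L^q$ error at each solution in $H^s$ is at most a constant times the local modulus of continuity at that solution. Sharp rates follow for power nonlinearities. An example shows that monotonicity of $f$ alone is not enough.

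## 1. Introduction

Let $F$ be a nonlinear operator between Hilbert spaces. We wish to approximate a solution $\hat x$ of the ill-posed equation

$$F(x)=y \tag{1}$$

from data $y^\delta$ with

$$\|y-y^\delta\|\le\delta. \tag{2}$$

Global minimizers of Tikhonov functionals do this under weak hypotheses. Their rates are known under source conditions [1] and under conditional stability estimates [2, 3]. The functionals are in general not convex, however, and these results do not say how to find a minimizer. Ramlau [4] computes one by continuation in the parameter, under a source condition with a small source element.

Newton-type methods, beginning with that of Bakushinskii [5], give computable approximations under stronger hypotheses. George [6, 7] studied the frozen iteration

$$x_{n+1}=x_n-(A_0^*A_0+\alpha I)^{-1}\big[A_0^*(F(x_n)-y^\delta)+\alpha(x_n-x_0)\big],\qquad A_0=F'(x_0). \tag{3}$$

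The error estimates in [7] require $x_0$ to be close to $\hat x$, and they rest on the range invariance condition

$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad \|\Phi(x,u,v)\|\le C\|v\|\,\|x-u\|. \tag{4}$$

Mahale and Nair [8] and Jin [9] treated more general frozen schemes, and Kaltenbacher [10, 11] has recently widened the scope of range invariance. The usual alternative is the tangential cone condition [12]. These convergence results for iterations are local.

The test problem of [7] shows what such hypotheses leave out. It is

$$F(x)=Kx^3,\qquad \hat x(t)=t^3, \tag{5}$$

where $K$ is the Green operator of $-d^2/dt^2$ on $(0,1)$ with Dirichlet conditions. Since $K$ is injective, (4) forces $\Phi=(x^2-u^2)v/u^2$. For $u=\hat x$, $x=\hat x+\varepsilon$ and $v=1$, this function is not in $L^2$. So (4) fails, because the solution passes through a critical point of the nonlinearity. The two-step method of George and Nair [13] for Hammerstein equations also needs an invertible derivative of the nonlinear part. Ray and Schmidt-Hieber [14] obtained local statistical rates with a degenerate nonlinearity, but for the opposite composition, in which the nonlinearity acts after $K$.

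This paper treats periodic Hammerstein operators

$$F(x)=Kf(x), \tag{6}$$

where $K$ smooths by exactly $a>0$ derivatives and $f$ satisfies the scalar condition (9) below. That condition holds for all strictly increasing polynomials. For $s\ge a$ with $s+a>d$, put

$$J_\alpha(x):=\|F(x)-y^\delta\|^2+\alpha^2\|x\|_{H^s}^2 .$$

We show that a damped form of (3), with the derivative frozen at a constant and adjoints taken in $H^{(s-a)/2}$, converges from every starting point in $H^s$. Our main result (Theorem 9) is that its limit $x_\alpha^\delta$ satisfies

$$J_\alpha(x_\alpha^\delta)\le C\inf_{v\in H^s}J_\alpha(v)\qquad\text{for all }\alpha>0\text{ and all }y^\delta. \tag{7}$$

Local minimizers of $J_\alpha$ need not have this property. We then show that, with a suitable parameter choice, the method has the best possible order of accuracy at each individual $\hat x\in H^s$ (Theorems 11, 13 and 14). No smallness is assumed, and nothing is assumed about the set on which $f'(\hat x)$ vanishes.

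Some ingredients are borrowed. The frozen equation is the Euler equation of a convex functional, of the kind known as a matching loss in learning theory [15]; see also [16]. Convexity gives (7) at once when $s=a$, but it controls too few derivatives when $s>a$. To obtain the remaining derivatives we adapt the critical radius and the uncertainty principle of Fefferman and Phong [17], which Shen [18] used for Schrödinger operators with reverse Hölder potentials. Our potential depends on the unknown and need not satisfy a reverse Hölder inequality. Lemma 6 takes the place of that hypothesis. The use of a local modulus as a benchmark follows Cai and Low [19].

Section 2 defines the method and proves convergence. Section 3 contains the proof of (7), the error bounds and the parameter choices. Section 4 gives the algorithm and its cost, Section 5 gives examples, and Section 6 concludes.

## 2. Convergence of the Method

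All functions are real and are defined on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Put $L=(I-\Delta)^{1/2}$. The norm of $H^\sigma$ is $\|x\|_\sigma=\|L^\sigma x\|_{L^2}$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ duality.

**Assumption 1.** The real numbers $a,s$ satisfy

$$0<a\le s,\qquad r:=\frac{s+a}{2}>\frac d2, \tag{8}$$

and $K$ is an isomorphism of $H^{-a}$ onto the Hilbert space $Y$.

Thus $H^s\subset H^r\subset C(\mathbb T^d)$. We give $Y$ the equivalent norm $\|y\|=\|K^{-1}y\|_{-a}$. This changes $J_\alpha$ and the noise level by bounded factors only.

**Assumption 2.** The function $f\in C^1(\mathbb R)$ is strictly increasing, and there is $k_0\ge1$ such that

$$f'(\xi)\le k_0\,f[\xi,\zeta]\quad\text{for all }\xi\ne\zeta,\qquad f[\xi,\zeta]:=\frac{f(\xi)-f(\zeta)}{\xi-\zeta}. \tag{9}$$

We set $f[\xi,\xi]=f'(\xi)$. Both assumptions are in force throughout Sections 2–4. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,s,a,k_0$.

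*Remark 3.* Every strictly increasing polynomial satisfies (9), with $k_0$ depending only on its degree. Indeed, $f[\xi,\zeta]$ is the mean of $|f'|$ between $\xi$ and $\zeta$, and all norms on polynomials of bounded degree on $[0,1]$ are equivalent.

The function $f(\xi)=|\xi|^{p-1}\xi$, $p\ge1$, satisfies (9) with $k_0=3\cdot2^{p-1}$. This is because at least a third of the interval between $\xi$ and $\zeta$ consists of points of modulus at least $|\xi|/2$.

Let $g^\delta=K^{-1}y^\delta\in H^{-a}$ and let $\Psi$ be a primitive of $f$. Define

$$\Theta_\alpha(x)=\int\Psi(x)-\langle g^\delta,x\rangle+\frac\alpha2\|x\|_r^2,\qquad G_\alpha(x)=f(x)-g^\delta+\alpha L^{2r}x. \tag{10}$$

The functional $\Theta_\alpha$ is $\alpha$-strongly convex on $H^r$ and has derivative $G_\alpha$. Its unique minimizer $x_\alpha^\delta$ solves $G_\alpha(x_\alpha^\delta)=0$. This equation gives $L^{2r}x_\alpha^\delta\in H^{-a}$, so $x_\alpha^\delta\in H^s$.

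Let $X=H^{(s-a)/2}$ and let $A:X\to Y$ be the restriction of $K$. Then $A^*=L^{-2r}K^{-1}$. Starting from any $x_0\in H^s$, we iterate $x_{n+1}=x_n+\omega_nh_n$, where

$$h_n=-(A^*A+\alpha I)^{-1}\big[A^*(F(x_n)-y^\delta)+\alpha x_n\big]=-(I+\alpha L^{2r})^{-1}G_\alpha(x_n). \tag{11}$$

Here $\omega_n$ is the largest $\omega\in\{1,\frac12,\frac14,\dots\}$ such that

$$\Theta_\alpha(x_n+\omega h_n)\le\Theta_\alpha(x_n)-\frac\omega2|h_n|_\alpha^2,\qquad |h|_\alpha^2:=\|h\|_0^2+\alpha\|h\|_r^2. \tag{12}$$

The operator $A$ is the derivative of $F$ at any constant at which $f'=1$. Condition (9) is unchanged if $f$ is translated or multiplied by a positive number. So (11) includes the step in (3) for every constant initial guess at which $f'>0$.

**Theorem 4.** *Let $\alpha>0$, $y^\delta\in Y$, $x_0\in H^s$ and $\rho_0=\|G_\alpha(x_0)\|_{-a}/\alpha$. Let $\kappa\ge1$ be such that $f'(x)\le\kappa$ pointwise whenever $\|x-x_0\|_r\le2\rho_0$, and put*

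$$\vartheta=\Big(1-\frac{\alpha}{2\kappa(1+\alpha)}\Big)^{1/2}.$$

*Then $\omega_n\ge1/(2\kappa)$, $x_n\to x_\alpha^\delta$ in $H^s$, and*

$$\|G_\alpha(x_n)\|_{-a}\le\rho_0\big(\alpha\vartheta^n+\sqrt{2\kappa^3\alpha}\;n\vartheta^{n-1}\big). \tag{13}$$

*Proof.* Such a $\kappa$ exists because $H^r\subset C(\mathbb T^d)$. By strong convexity and $a\le r$, the convex set $\{\Theta_\alpha\le\Theta_\alpha(x_0)\}$ lies in the ball $\|x-x_0\|_r\le2\rho_0$.

Suppose that $x_n$ is in this set and $h_n\neq0$. Let $\bar\omega$ be the positive solution of $\Theta_\alpha(x_n+\bar\omega h_n)=\Theta_\alpha(x_n)$. For $0\le\omega\le\bar\omega$, Taylor's formula gives

$$\Theta_\alpha(x_n+\omega h_n)\le\Theta_\alpha(x_n)-\Big(\omega-\frac{\kappa\omega^2}{2}\Big)|h_n|_\alpha^2 .$$

Hence $\bar\omega\ge2/\kappa$, and every $\omega\le1/\kappa$ satisfies (12). Thus $\omega_n\ge1/(2\kappa)$, and all iterates stay in the set.

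Let $\Delta_n=\Theta_\alpha(x_n)-\Theta_\alpha(x_\alpha^\delta)$. Strong convexity gives

$$2\alpha\Delta_n\le\|G_\alpha(x_n)\|_{-r}^2\le(1+\alpha)|h_n|_\alpha^2 .$$

By (12), $\Delta_{n+1}\le\Delta_n-|h_n|_\alpha^2/(4\kappa)\le\vartheta^2\Delta_n$. Since $\Delta_0\le\alpha\rho_0^2/2$, we get $|h_n|_\alpha^2\le2\kappa\alpha\rho_0^2\vartheta^{2n}$. Next,

$$G_\alpha(x_{n+1})=(1-\omega_n)G_\alpha(x_n)+\big[f(x_{n+1})-f(x_n)-\omega_nh_n\big].$$

The bracket has $L^2$ norm at most $\kappa\|h_n\|_0$, and $1-\omega_n\le\vartheta$. Induction gives (13). Finally, $\alpha\|x_n-x_\alpha^\delta\|_r^2\le2\Delta_n\to0$, and therefore

$$\alpha\|x_n-x_\alpha^\delta\|_s\le\|G_\alpha(x_n)\|_{-a}+\kappa\|x_n-x_\alpha^\delta\|_0\to0. \qquad\square$$

## 3. Error Analysis

For a compact interval $I$, let $M(I)=\max_If'$, and let $f[I]$ be the divided difference of $f$ at its endpoints.

**Lemma 5.** *If $J\subset I$ are compact intervals of positive length, then*

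$$f[J]\ge\Big(\frac{|J|}{|I|}\Big)^{k_0-1}f[I],\qquad M(I)\le2k_0f[I]. \tag{14}$$

*Proof.* By (9), the quotient $|f(\xi)-f(\zeta)|/|\xi-\zeta|^{k_0}$ does not increase as $\xi$ moves away from $\zeta$. Enlarging $J$ to $I$ one endpoint at a time gives the first inequality. For $\xi\in I$, let $\zeta$ be the farther endpoint of $I$. Then $f'(\xi)\le k_0f[\xi,\zeta]\le2k_0f[I]$. $\square$

Distances on $\mathbb T^d$ are measured in the maximum norm. We write $Q(t,\lambda)$ for the closed cube with center $t$ and radius $\lambda\le1$, and $\mu Q$ for the concentric cube with $\mu$ times the radius. Fix an integer $N>s$ and a number $0<\gamma<\min\{1,r-d/2\}$. Let $[\,\cdot\,]_{\gamma,Q}$ be the Hölder seminorm on $Q$, and put

$$D(v,Q)=\min_{\deg P<N}\|v-P\|_{C(Q)}.$$

The next lemma is the point at which the structure of $f$ is used.

**Lemma 6.** *Let $Q$ be a cube of radius $\lambda$ and $Q'=\frac1{16}Q$. Let $u,v\in H^s$ and $e=u-v$. Let $I$ be the smallest interval containing $u(Q)\cup v(Q)$, and suppose that $M(I)>0$. Then, for $0<\varepsilon<1$,*

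$$\|e\|_{C(Q')}^2\le\varepsilon^2\Big(\lambda^{2\gamma}[e]_{\gamma,Q'}^2+\|e\|_{C(Q)}^2\Big)+16D(v,Q)^2+\frac{C_\varepsilon}{M(I)\lambda^d}\int_{Q'}f[u,v]\,e^2. \tag{15}$$

*Proof.* By scaling we take $\lambda=1$. In this proof, constants may depend on $\varepsilon$. Put $E=\|e\|_{C(Q')}$. We may assume that

$$E>0,\qquad [e]_{\gamma,Q'}\le E/\varepsilon,\qquad \|e\|_{C(Q)}\le E/\varepsilon,\qquad D(v,Q)\le E/4,$$

since otherwise (15) is clear. Then $|e|\ge E/2$ on some cube $S\subset Q'$ of side $\min\{1/8,(\varepsilon/2)^{1/\gamma}\}$. It suffices to show that

$$\int_Sf[u,v]\ge cM(I). \tag{16}$$

Let $P$ attain $D(v,Q)$ and put $b=\max_QP-\min_QP$. The smallest interval $\tilde I$ containing $I\cup P(Q)$ has length at most $b+3E/\varepsilon$.

Suppose first that $b\le E$. At each point of $S$, the interval between $u$ and $v$ has length at least $\varepsilon|\tilde I|/8$. Lemma 5 gives $f[u,v]\ge cM(\tilde I)\ge cM(I)$ there, which proves (16).

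Suppose now that $b>E$, so that $|\tilde I|\le4b/\varepsilon$. On $S$ we have $|P-v|\le|e|/2$. Thus $P$ and $v$ lie on the same side of $u$, and $\frac12|e|\le|P-u|\le\frac32|e|$. If $P$ lies between $u$ and $v$, monotonicity gives $f[u,v]\ge\frac12f[u,P]$. Otherwise (14) gives $f[u,v]\ge(2/3)^{k_0-1}f[u,P]$. In both cases, by (9),

$$f[u,v]\ge c\,f'(P)\quad\text{on }S. \tag{17}$$

Let $B=\max_j\|\partial_jP\|_{C(S)}$. Equivalence of norms on polynomials gives $B\ge cb$. By Markov's inequality for derivatives of polynomials, there are an index $j$ and a cube $S'\subset S$, of fixed side $c'>0$, on which $B/2\le|\partial_jP|\le B$.

Consider a segment crossing $S'$ in the $j$th direction. The polynomial $P$ maps it monotonically onto an interval $J\subset\tilde I$ with $|J|\ge c'B/2\ge c|\tilde I|$. By Lemma 5, the integral of $f'(P)$ along the segment is at least

$$|J|f[J]/B\ge c'f[J]/2\ge cM(\tilde I).$$

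Integrating over these segments and using (17) gives (16). $\square$

We also need some standard estimates at variable scales. For $0<\lambda\le1$ put

$$\|g\|_{\sigma,\lambda}=\|(\lambda^{-2}-\Delta)^{\sigma/2}g\|_0 .$$

Then $\|g\|_{r,\lambda}^2\asymp\|g\|_r^2+\lambda^{-2r}\|g\|_0^2$. A smooth function $\theta$ is *adapted* to a cube of radius $\lambda$ if it is supported in that cube and $|\partial^\beta\theta|\le C_\beta\lambda^{-|\beta|}$ for all $\beta$. The constants in the next lemma may depend on the $C_\beta$ and on the overlap bounds.

**Lemma 7.** *Let $Q_i$ be finitely many cubes, of radii $\lambda_i\le1$.*

*(a) We have $[g]_{\gamma,\mathbb T^d}\le C\lambda^{r-\gamma-d/2}\|g\|_{r,\lambda}$. If $\theta$ is adapted to a cube of radius $\lambda$, then for every $\varepsilon>0$*

$$\|\theta g\|_{r,\lambda}\le C\|g\|_{r,\lambda},\qquad \|\theta L^{2r}g-L^{2r}(\theta g)\|_{-r,\lambda}\le\varepsilon\|g\|_{r,\lambda}+C_\varepsilon\lambda^{-r}\|g\|_0 .$$

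*(b) If $\theta_i$ is adapted to $Q_i$ and the supports have bounded overlap, then for $0\le\sigma\le N$*

$$\Big\|\sum_i\theta_ig_i\Big\|_\sigma^2\le C\sum_i\|g_i\|_{\sigma,\lambda_i}^2 .$$

*(c) If the $Q_i$ are disjoint, and $g_i\in L^2$ is supported in $Q_i$ and orthogonal there to all polynomials of degree less than $N$, then*

$$\Big\|\sum_ig_i\Big\|_{-a}^2\le C\sum_i\lambda_i^{2a}\|g_i\|_0^2 .$$

*(d) If the cubes with $2^{-n-1}<\lambda_i\le2^{-n}$ have bounded overlap, uniformly in $n$, then*

$$\sum_i\lambda_i^{d-2s}D(v,Q_i)^2\le C\|v\|_s^2 .$$

*Proof.* (a) Put $w(k)=(\lambda^{-2}+|k|^2)^{1/2}$ for $k\in\mathbb Z^d$. The Hölder bound follows from $[g]_{\gamma,\mathbb T^d}\le C\sum|k|^\gamma|\hat g(k)|$ and the Cauchy-Schwarz inequality. For adapted $\theta$ we have $\sum_k|\hat\theta(k)|(1+\lambda|k|)^n\le C_n$ for every $n$. Also $w(k)/w(k')\le1+\lambda|k-k'|$. Since $2r>1$,

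$$\big|(1+|k|^2)^r-(1+|k'|^2)^r\big|\le C|k-k'|\,(w(k)+w(k'))^{2r-1}.$$

Young's inequality now gives the bound for $\theta g$, and it bounds the commutator by $C\lambda^{-1}\|g\|_{r-1,\lambda}$. It remains to use $\lambda^{-1}w^{r-1}\le\varepsilon w^r+C_\varepsilon\lambda^{-r}$.

(b) For $\sigma=0$ and $\sigma=N$ this follows from the Leibniz rule and bounded overlap. The other cases follow by interpolation.

(c) Let $\Pi_i$ be the $L^2(Q_i)$ projection onto polynomials of degree less than $N$. The inequality

$$\sum_i\lambda_i^{-2\sigma}\|\phi-\Pi_i\phi\|_{L^2(Q_i)}^2\le C\|\phi\|_\sigma^2$$

is clear for $\sigma=0$ and is Poincaré's inequality for $\sigma=N$. By interpolation it holds for $\sigma=a$. The claim follows by duality.

(d) Write $v=\sum_{j\ge0}v_j$, where $v_j$ contains the frequencies with $2^j\le(1+|k|^2)^{1/2}<2^{j+1}$. Consider the cubes with $2^{-n-1}<\lambda_i\le2^{-n}$. For $j<n$, the Bramble-Hilbert lemma gives

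$$D(v_j,Q_i)\le C2^{-n(N-d/2)}\|\nabla^Nv_j\|_{L^2(Q_i)}.$$

For $j\ge n$, Sobolev's inequality on subcubes of side $2^{-j}$ gives

$$D(v_j,Q_i)\le C2^{jd/2}\big(\|v_j\|_{L^2(Q_i)}+2^{-jN}\|\nabla^Nv_j\|_{L^2(Q_i)}\big).$$

With $\nu=\min\{N-s,\,s-d/2\}>0$, we obtain for these cubes

$$2^{n(s-d/2)}\Big(\sum_iD(v,Q_i)^2\Big)^{1/2}\le C\sum_j2^{-\nu|j-n|}\,2^{js}\|v_j\|_0 .$$

Squaring and summing over $n$ proves (d). $\square$

We shall also use the fact that, off the diagonal, the kernel of $L^{2r}$ is a function bounded in modulus by

$$C|t-\tau|^{-d-2r}. \tag{18}$$

This is the kernel estimate for a symbol of order $2r$ [20, Chapter VI, Section 4], summed over the period lattice.

The following estimate is the basis of all later results.

**Theorem 8.** *There are constants $C$ and $\Lambda$ with the following property. Let $u,v\in H^s$ and $\alpha>0$, and put*

$$e=u-v,\qquad z=L^{2r}e+\alpha^{-1}\big(f(u)-f(v)\big). \tag{19}$$

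*Then $\mathbb T^d$ is covered by finitely many cubes $Q_i$, of radii $\ell_i\le1$, such that the cubes $\frac1{64}Q_i$ are disjoint,*

$$\ell_i^{2r}M(I_i)\le\Lambda\alpha, \tag{20}$$

*and*

$$\|e\|_s^2+\sum_i\ell_i^{d-2s}E_i^2\le C\big(\|z\|_{-a}^2+\|v\|_s^2\big). \tag{21}$$

*Here $E_i=\|e\|_{C(Q_i)}$, and $I_i$ is the smallest interval containing $u(Q_i)\cup v(Q_i)$.*

*Proof.* The number $\Lambda\ge1$ is fixed at the end of Step 3. Until then, no constant depends on it.

*Step 1: the local scale.* Let $I(t,\lambda)$ be the smallest interval containing the values of $u$ and $v$ on $Q(t,\lambda)$. Define

$$\ell(t)=\max\{\lambda\in(0,1]:\ \lambda^{2r}M(I(t,\lambda))\le\Lambda\alpha\}.$$

Since $u$ and $v$ are bounded, $\inf\ell>0$. By continuity in $\lambda$, equality holds in the defining inequality when $\ell(t)<1$. If $|t-\tau|<\ell(t)$, then $Q(\tau,\ell(t)-|t-\tau|)\subset Q(t,\ell(t))$. It follows that $|\ell(t)-\ell(\tau)|\le|t-\tau|$ for all $t,\tau$. With $V=f[u,v]/\alpha$ we have

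$$L^{2r}e+Ve=z,\qquad 0\le V\le\Lambda\ell^{-2r}. \tag{22}$$

Choose a maximal family of points $t_i$ for which the cubes $Q(t_i,\ell(t_i)/64)$ are disjoint. Put $\ell_i=\ell(t_i)$, $Q_i=Q(t_i,\ell_i)$ and $Q_i'=\frac1{16}Q_i$. Then (20) holds.

By maximality, each $t$ satisfies $|t-t_i|\le(\ell(t)+\ell_i)/64$ for some $i$, and hence $|t-t_i|\le2\ell_i/63$. So the $Q_i'$ cover $\mathbb T^d$. On $\frac12Q_i$ we have $\ell_i/2\le\ell\le3\ell_i/2$. Comparison of volumes shows that each $\frac12Q_i$ meets boundedly many $\frac12Q_k$, all of comparable size. It also shows that the $Q_i$ satisfy the hypothesis of Lemma 7(d).

Put

$$W^2=\sum_i\ell_i^{d-2s}E_i^2,\qquad E_i'=\|e\|_{C(Q_i')},\qquad w=\ell^{-s}|e|.$$

We claim that

$$\|w\|_0^2\le CW^2,\qquad W^2\le C\sum_i\ell_i^{d-2s}E_i'^{\,2}. \tag{23}$$

The first inequality follows from the covering by the $Q_i'$. For the second, assign to each $i$ an index $k$ such that $Q_k'$ meets $Q_i$ and $E_i\le E_k'$. Then $\ell_k\le3\ell_i$ and $|t_k-t_i|\le2\ell_i$. A given $k$ is therefore assigned to boundedly many $i$ in each dyadic range of sizes. Since $2s>d$, the sum of $\ell_i^{d-2s}$ over all these $i$ is at most $C\ell_k^{d-2s}$. This proves (23).

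*Step 2: a weighted energy estimate.* Choose functions $\chi_i,\psi_i$ with values in $[0,1]$, adapted to $Q_i$, such that

- $\chi_i=1$ on $Q_i'$, and $\chi_i$ is supported in $\frac18Q_i$;
- $\psi_i=1$ on $\frac14Q_i$, and $\psi_i$ is supported in $\frac12Q_i$.

Define

$$\mathcal E=\sum_i\ell_i^{a-s}\|\chi_ie\|_{r,\ell_i}^2,\qquad \mathcal P=\sum_i\ell_i^{a-s}\int\chi_i^2Ve^2 .$$

We show that

$$\mathcal E+\mathcal P\le C\big(W^2+\|z\|_{-a}^2\big). \tag{24}$$

Test (22) with $\phi=\sum_i\ell_i^{a-s}\chi_i^2e$. Lemma 7(b) and the inequality $\|g\|_{a,\lambda}\le\lambda^{r-a}\|g\|_{r,\lambda}$ give $\|\phi\|_a^2\le C\mathcal E$. Hence

$$\sum_i\ell_i^{a-s}\langle L^{2r}e,\chi_i^2e\rangle+\mathcal P\le C\|z\|_{-a}\,\mathcal E^{1/2}. \tag{25}$$

Since $\chi_i\psi_i=\chi_i$,

$$\langle L^{2r}e,\chi_i^2e\rangle=\|\chi_ie\|_r^2+\big\langle\chi_iL^{2r}(\psi_ie)-L^{2r}(\chi_i\psi_ie),\chi_ie\big\rangle+\big\langle L^{2r}((1-\psi_i)e),\chi_i^2e\big\rangle .$$

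Let $S_1,S_2,S_3$ be the sums of these three terms with the weights $\ell_i^{a-s}$. As $a-s-2r=-2s$, we have

$$S_1\ge c\,\mathcal E-CW^2 .$$

The function $\psi_i/\sum_k\chi_k$ is adapted to $Q_i$. Its product with the sum of the boundedly many $\chi_ke$ whose supports meet $\frac12Q_i$ is $\psi_ie$. Lemma 7(a) therefore gives

$$\sum_i\ell_i^{a-s}\|\psi_ie\|_{r,\ell_i}^2\le C\mathcal E .$$

The commutator bound in Lemma 7(a) then gives

$$|S_2|\le C\varepsilon\,\mathcal E+C_\varepsilon W\mathcal E^{1/2}.$$

If $\chi_i(t)\ne0$ and $\psi_i(\tau)\ne1$, then $|t-\tau|\ge\ell_i/8$, and so $\max\{\ell(t),\ell(\tau)\}\le10|t-\tau|$. By (18),

$$|S_3|\le C\iint_{\max\{\ell(t),\ell(\tau)\}\le10|t-\tau|}\frac{\ell(t)^aw(t)}{|t-\tau|^{d/2+a}}\cdot\frac{\ell(\tau)^sw(\tau)}{|t-\tau|^{d/2+s}}\,dt\,d\tau .$$

For $\sigma=a$ and $\sigma=s$ we have $\int_{|t|\ge\lambda/10}\lambda^{2\sigma}|t|^{-d-2\sigma}dt\le C$. The Cauchy-Schwarz inequality thus gives $|S_3|\le C\|w\|_0^2\le CW^2$. Inserting the three bounds in (25), with $\varepsilon$ small, proves (24).

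*Step 3: the bound for $W$.* Testing (22) with $e$ gives $\|e\|_r\le\|z\|_{-r}\le\|z\|_{-a}$. Only boundedly many cubes have $\ell_i=1$, so they contribute at most $C\|z\|_{-a}^2$ to the last sum in (23).

For every other cube, $M(I_i)=\Lambda\alpha\ell_i^{-2r}$. Lemma 6 gives

$$\ell_i^{d-2s}E_i'^{\,2}\le\varepsilon^2\ell_i^{d-2s}\big(\ell_i^{2\gamma}[e]_{\gamma,Q_i'}^2+E_i^2\big)+16\,\ell_i^{d-2s}D(v,Q_i)^2+\frac{C_\varepsilon}{\Lambda}\,\ell_i^{a-s}\int_{Q_i'}Ve^2 .$$

By Lemma 7(a),

$$\ell_i^{d-2s+2\gamma}[e]_{\gamma,Q_i'}^2\le C\ell_i^{a-s}\|\chi_ie\|_{r,\ell_i}^2 .$$

Summing over $i$, and using (23) and Lemma 7(d), we get

$$W^2\le C\varepsilon^2(\mathcal E+W^2)+\frac{C_\varepsilon}{\Lambda}\mathcal P+C\big(\|v\|_s^2+\|z\|_{-a}^2\big).$$

Insert (24). Choose first $\varepsilon$ small and then $\Lambda$ large, so that the coefficient of $W^2$ on the right is at most $1/2$. Since $W$ is finite,

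$$W^2\le C\big(\|v\|_s^2+\|z\|_{-a}^2\big). \tag{26}$$

From now on $\Lambda$ is fixed.

*Step 4: the bound in $H^s$.* Let $\eta\ge0$ be smooth, supported in $[-1,1]^d$, and of integral one. Put $\eta_j=2^{jd}\eta(2^j\cdot)$. Since $a>0$, Parseval's identity gives

$$\|g\|_{-a}^2\asymp\sum_{j\ge0}2^{-2ja}\|\eta_j*g\|_0^2 . \tag{27}$$

We apply this to $g=L^{2r}e$, for which $\|g\|_{-a}=\|e\|_s$. We split the $j$th integral between $U_j=\{t:2^j\ell(t)\ge2\}$ and its complement.

On $U_j$ we write $g=z-Ve$. By (27), the contribution of $z$ is at most $C\|z\|_{-a}^2$. The values of $\eta_j*(Ve)$ on $U_j$ involve only points where $\ell\ge2^{-j}$. By (22), the contribution of $Ve$ is therefore at most

$$C\sum_j2^{-2ja}\int_{\{\ell\ge2^{-j}\}}V^2e^2\le C\int\ell^{2a}V^2e^2\le C\|w\|_0^2 .$$

Outside $U_j$ we write $\eta_j*g=(L^{2r}\eta_j)*e$ and use

$$|L^{2r}\eta_j(t)|\le C2^{j(d+2r)}(1+2^j|t|)^{-d-2r}.$$

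This bound follows from the Fourier series when $|t|\le2^{1-j}$, and from (18) otherwise. Put $\theta_j=2^j\ell$. For $t\notin U_j$ we have $1+\theta_j(\tau)\le3(1+2^j|t-\tau|)$. Hence

$$2^{-ja}|\eta_j*g(t)|\le C\int\frac{2^{jd}}{(1+2^j|t-\tau|)^{d+a/2}}\cdot\frac{\theta_j(\tau)^s}{(1+\theta_j(\tau))^{s+a/2}}\,w(\tau)\,d\tau .$$

The first factor has bounded integral, and $\sum_j\theta_j^{2s}(1+\theta_j)^{-2s-a}\le C$ pointwise. By Young's inequality, these terms also contribute at most $C\|w\|_0^2$.

Thus $\|e\|_s^2\le C(\|z\|_{-a}^2+\|w\|_0^2)$. Together with (23) and (26), this proves (21). $\square$

### 3.1. Near-Minimality

The main result of the paper is the following. It applies to inexact solutions as well, and hence to every iterate.

**Theorem 9.** *Under Assumptions 1 and 2 there is $C_0=C_0(d,s,a,k_0)\ge1$ such that, for all $\alpha>0$, $y^\delta\in Y$ and $x,v\in H^s$,*

$$\|F(x)-y^\delta\|+\alpha\|x\|_s\le C_0\Big(\|F(v)-y^\delta\|+\alpha\|v\|_s+\|G_\alpha(x)\|_{-a}\Big). \tag{28}$$

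*In particular, the limit of the iteration (11)–(12) satisfies*

$$J_\alpha(x_\alpha^\delta)\le2C_0^2\inf_{v\in H^s}J_\alpha(v).$$

*Proof.* Apply Theorem 8 with $u=x$. By (10) and (19),

$$\alpha z=G_\alpha(x)+g^\delta-f(v)-\alpha L^{2r}v .$$

So $\alpha\|z\|_{-a}$ is at most the expression in parentheses in (28). By (21), $\alpha\|x\|_s$ is at most a constant times that expression. Finally, (10) gives $\|F(x)-y^\delta\|\le\|G_\alpha(x)\|_{-a}+\alpha\|x\|_s$. The last assertion follows from $G_\alpha(x_\alpha^\delta)=0$. $\square$

By Remark 3, if $f$ is a polynomial, then $C_0$ depends on $f$ only through its degree.

### 3.2. Error Bounds at Individual Solutions

For $1\le q\le\infty$ and $\delta,\rho>0$, define the local modulus of continuity

$$\Omega_q(\hat x;\delta,\rho)=\sup\big\{\|h\|_{L^q}:\ \|h\|_s\le\rho,\ \|F(\hat x+h)-F(\hat x)\|\le\delta\big\}. \tag{29}$$

For each $h$ in (29), the datum $F(\hat x)$ is admissible for both $\hat x$ and $\hat x+h$. Every method therefore errs by at least $\|h\|_{L^q}/2$ at one of these two solutions. In this sense an error of order $\Omega_q$ cannot be improved.

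To bound $\Omega_q$ from below, we construct perturbations that are hard to detect.

**Lemma 10.** *Let $v\in H^s$, let $B_i$ be finitely many disjoint cubes of radii $\lambda_i\le1$, and let $b_i\ge0$. Let $M_i$ be the maximum of $f'$ within distance $b_i$ of $v(B_i)$. Then there is a smooth $h$, supported in $\bigcup_iB_i$, such that*

$$\|h\|_{L^q(B_i)}\ge c\lambda_i^{d/q}b_i\quad(1\le q\le\infty),\qquad \|h\|_s^2\le C\sum_i\lambda_i^{d-2s}b_i^2,$$

$$\|F(v+h)-F(v)\|^2\le C\sum_i\lambda_i^{d+2a}M_i^2b_i^2 .$$

*Proof.* Rescale $B_i$ to $B=[-1,1]^d$. Fix a nonzero smooth function $\theta$ supported in the interior of $B$. Let $\Pi$ be the space of polynomials of degree less than $N$, with the norm of $L^2(B)$. Fix a polynomial $\pi_0\perp\Pi$ of norm one. For $\pi$ in the closed unit ball of $\Pi$, put

$$h_\pi=c_0b_i\theta^2\Big(\pi+\sqrt{1-\|\pi\|^2}\,\pi_0\Big).$$

We choose the constant $c_0>0$ so that $|h_\pi|\le b_i$ for all such $\pi$.

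Let $T(\pi)$ be the orthogonal projection of $f(v+h_\pi)-f(v)$ onto $\Pi$. The map $T$ is continuous. If $\|\pi\|=1$, then $h_\pi\pi\ge0$ pointwise, so $\langle T(\pi),\pi\rangle\ge0$ by monotonicity. By Brouwer's theorem, $T$ has a zero $\pi$ in the ball. Define $h$ on $B_i$ to be the corresponding $h_\pi$.

The polynomial in parentheses has norm one and bounded degree. Equivalence of norms gives the first estimate, and together with Lemma 7(b) it gives the second. On $B_i$, the function $f(v+h)-f(v)$ is bounded by $M_ib_i$ and is orthogonal to all polynomials of degree less than $N$. Lemma 7(c) gives the third estimate. $\square$

**Theorem 11.** *Let $\|\hat x\|_s\le\rho$, and let $x\in H^s$ satisfy*

$$\|x\|_s\le5C_0\rho,\qquad \|F(x)-F(\hat x)\|\le5C_0\delta. \tag{30}$$

*Then*

$$\|x-\hat x\|_{L^q}\le C\,\Omega_q(\hat x;\delta,\rho),\qquad 1\le q\le\infty. \tag{31}$$

*Proof.* Apply Theorem 8 with $u=x$, $v=\hat x$ and $\alpha=\delta/\rho$. By (30), $\|z\|_{-a}\le C\rho$. Hence

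$$\sum_i\ell_i^{d-2s}E_i^2\le C\rho^2,\qquad \ell_i^{s+a}M(I_i)\le C\delta/\rho. \tag{32}$$

Apply Lemma 10 with $B_i=\frac1{64}Q_i$ and $b_i=\mu E_i$, where $0<\mu\le1$. We omit the cubes with $E_i=0$. Since $E_i\le|I_i|$, Lemma 5 applied to $I_i$ and its concentric triple gives $M_i\le CM(I_i)$. By (32),

$$\|h\|_s\le C\mu\rho,\qquad \|F(\hat x+h)-F(\hat x)\|\le C\mu\delta .$$

Thus $h$ is admissible in (29) when $\mu$ is a sufficiently small constant. Moreover,

$$\|x-\hat x\|_{L^q(Q_i)}\le(2\ell_i)^{d/q}E_i\le C\|h\|_{L^q(B_i)}.$$

The $Q_i$ cover $\mathbb T^d$ and the $B_i$ are disjoint, so (31) follows. $\square$

For power nonlinearities the modulus can be evaluated in the following cases.

**Theorem 12.** *Let $f(\xi)=|\xi|^{p-1}\xi$ with $p>1$, and let $\|\hat x\|_s\le\rho$.*

*(a) We have*

$$\Omega_2(\hat x;\delta,\rho)\le C\rho^{a/(ps+a)}\,\delta^{s/(ps+a)}.$$

*If $\hat x$ vanishes on a nonempty open set, then $\Omega_2\asymp\delta^{s/(ps+a)}$ as $\delta\to0$.*

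*(b) Let $k\ge0$, and suppose that $\max_{Q(t,\lambda)}|\hat x|\ge c_1\lambda^k$ for some $c_1>0$, all $t$ and all $\lambda\le1$. Then*

$$\Omega_2(\hat x;\delta,\rho)=O\big(\delta^{s/(s+a+k(p-1))}\big).$$

*This order is exact if, in addition, $k\le s-d/2$ and $|\hat x(t)|=O(|t-t_0|^k)$ at some point $t_0$.*

*The constants in the asymptotic statements may depend on $\hat x$ and $\rho$.*

*Proof.* Let $h$ be admissible in (29). Theorem 8 with $u=\hat x+h$, $v=\hat x$ and $\alpha=\delta/\rho$ gives (32). Also $\|h\|_0^2\le C\sum_i\ell_i^dE_i^2$ and $\sum_i\ell_i^d\le C$.

(a) Define $\lambda$ by $\lambda^{ps+a}=\delta\rho^{-p}$. By (32), the cubes with $\ell_i\le\lambda$ contribute at most $C\rho^2\lambda^{2s}$ to $\sum_i\ell_i^dE_i^2$. For the other cubes we use $M(I_i)\ge p(E_i/2)^{p-1}$, which with (32) gives $E_i\le C\rho\lambda^s$. So $\|h\|_0\le C\rho\lambda^s$, which is the upper bound. Here $C$ may also depend on $p$.

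For the lower bound, apply Lemma 10 to $\asymp\lambda^{-d}$ disjoint cubes of radius $\lambda$ in the zero set, with $b_i=\mu\rho\lambda^s$. The resulting $h$ satisfies $\|h\|_s\le C\mu\rho$ and $\|h\|_0\ge c\mu\rho\lambda^s$. It changes the data by at most $C\lambda^a(\mu\rho\lambda^s)^p=C\mu^p\delta$. Take $\mu$ small.

(b) Define $\lambda$ by $\lambda^{s+a+k(p-1)}=\delta$. Since $M(I_i)\ge p(c_1\ell_i^k)^{p-1}$, (32) gives $\ell_i=O(\lambda)$ for all $i$. Hence $\|h\|_0=O(\lambda^s)$.

For the lower bound, apply Lemma 10 to one cube of radius $\lambda$ containing $t_0$, with $b_1=\mu\lambda^{s-d/2}$ and $\mu\le1$. As $b_1\le\lambda^k$, we have $M_1=O(\lambda^{k(p-1)})$. Then $\|h\|_s=O(\mu)$, the data change by $O(\mu\delta)$, and $\|h\|_0\ge c\mu\lambda^s$. Again take $\mu$ small. $\square$

The case $k=0$ gives the rate $\delta^{s/(s+a)}$ of the linear theory. Under the hypotheses of (b), a zero of order $k$ raises the degree of ill-posedness from $a$ to $a+k(p-1)$.

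### 3.3. A Priori Choice of the Parameter

**Theorem 13.** *Let $F(\hat x)=y$ and $\|\hat x\|_s\le\rho$, and let (2) hold. Take $\alpha=\delta/\rho$, start anywhere in $H^s$, and stop at the first $n$ with $\|G_\alpha(x_n)\|_{-a}\le\delta$. Then $n$ is finite and $x=x_n$ satisfies (31).*

*Proof.* The index is finite by Theorem 4. Inequality (28) with $v=\hat x$ gives $\|F(x)-y^\delta\|+\alpha\|x\|_s\le3C_0\delta$. This implies (30), and Theorem 11 applies. $\square$

This one choice of $\alpha$ attains all the rates in Theorem 12. It uses no information about the zeros of $\hat x$.

### 3.4. Adaptive Choice of the Parameter

The bound $\rho$ need not be known. Let $\alpha_j=2^{-j}$ for $j\ge0$, and let $x^{(j)}\in H^s$ satisfy $\|G_{\alpha_j}(x^{(j)})\|_{-a}\le\delta$. Define

$$j_*=\min\{j:\ \|F(x^{(j)})-y^\delta\|\le3C_0\delta\}. \tag{33}$$

Any larger constant may be used in place of $C_0$. The constant in (31) then depends on it.

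**Theorem 14.** *Let $\hat x\in H^s$ solve (1), let (2) hold with $\delta>0$, and let $\rho\ge\max\{\|\hat x\|_s,\delta\}$. Then $j_*$ is finite,*

$$\alpha_j\ge\frac{\delta}{2\rho}\quad\text{and}\quad\|x^{(j)}\|_s\le5C_0\rho\qquad(0\le j\le j_*), \tag{34}$$

*and $x=x^{(j_*)}$ satisfies (31).*

*Proof.* By (28) with $v=\hat x$,

$$\|F(x^{(j)})-y^\delta\|+\alpha_j\|x^{(j)}\|_s\le C_0(2\delta+\alpha_j\rho).$$

The test in (33) is passed whenever $\alpha_j\le\delta/\rho$. Since $\alpha_0=1\ge\delta/\rho$, this gives finiteness and the first part of (34). The displayed inequality then gives the second part. Together with (33) we obtain (30), and Theorem 11 applies. $\square$

## 4. Implementation of the Method

The element $g^\delta=K^{-1}y^\delta$ is computed once. By Assumption 1, this is a well-posed linear problem in $H^{-a}$. After that, the method uses only pointwise evaluations of $f$ and $\Psi$, Fourier multipliers and inner products.

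### 4.1. Algorithm

1. Choose any $x\in H^s$ and set $j=0$.
2. Starting from $x$, run (11)–(12) with $\alpha=2^{-j}$ until $\|G_\alpha(x_n)\|_{-a}\le\delta$. Replace $x$ by this iterate.
3. If $\|F(x)-y^\delta\|\le3C_0\delta$, return $x$.
4. Otherwise increase $j$ by one and go to step 2.

**Proposition 15.** *Fix $f$, a solution $\hat x\in H^s$ and the starting point. Then the algorithm takes $O(\delta^{-1}\log(1/\delta))$ steps as $\delta\to0$, and each step tests boundedly many step sizes.*

*Proof.* Take $\rho=\max\{1,\|\hat x\|_s\}$ and $\delta\le1$. For $1\le j\le j_*$, (34) gives

$$\|G_{\alpha_j}(x^{(j-1)})\|_{-a}\le\delta+\alpha_j\|x^{(j-1)}\|_s\le(2+5C_0)\rho\,\alpha_j .$$

So the numbers $\rho_0$ and $\kappa$ of Theorem 4 are bounded independently of $j$ and $\delta$. This also holds for $j=0$. Hence the step sizes are bounded below, and by (13) level $j$ takes $O(\alpha_j^{-1}\log(1/\delta))$ steps. Summing over $j\le j_*$ and using (34) completes the proof. $\square$

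## 5. Examples

**Example 16 (the cubic operator).** Consider the operator in (5), with the interval rescaled to $(0,\pi)$. Up to a constant factor, $K\sin jt=j^{-2}\sin jt$. Extend all functions to odd $2\pi$-periodic functions, and put $K\cos jt=j^{-2}\cos jt$ and $K1=1$. Assumptions 1 and 2 then hold with $d=1$, $a=2$ and any $s\ge2$. Odd data and an odd starting point produce odd iterates.

Three obstacles to the usual analysis are present.

- Condition (4) fails at every smooth solution with a zero, by the argument following (5).
- The tangential cone condition $\|F(u)-F(v)-F'(v)(u-v)\|\le\eta\|F(u)-F(v)\|$, $\eta<1$, fails near every solution that vanishes on an interval. For $h\neq0$ supported in that interval, $F'(\hat x)h=0$ while $F(\hat x+h)\ne F(\hat x)$.
- Zero is a strict local minimizer of $J_\alpha$ for all data and all $\alpha>0$, because
$$J_\alpha(x)-J_\alpha(0)\ge\alpha^2\|x\|_s^2-C\|y^\delta\|\,\|x\|_s^3 .$$
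Its value is $\|y^\delta\|^2$, whereas $\inf J_\alpha\le\delta^2+\alpha^2\|\hat x\|_s^2$. So local minimizers satisfy no bound of the form (7).

The iteration (11) nevertheless reaches a point satisfying (7), even when it starts at zero.

For $\hat x(t)=\sin^3t$, which has triple zeros, Theorems 12–14 give

$$\|x-\hat x\|_{L^2}=O\big(\delta^{s/(s+8)}\big).$$

For $s\ge7/2$ this is the exact order of the local modulus. It remains so if only odd perturbations are allowed: in the proof of Theorem 12(b), take the cube $[0,2\lambda]$ and replace $h(t)$ by $h(t)-h(-t)$.

The particular solution $t^3$ used in [7] is not covered, because its odd periodic extension is discontinuous at the right endpoint.

**Example 17 (monotonicity is not enough).** Take $d=1$, $a=1/2$, $s=3/2$, $K=L^{-1/2}$ and $f(\xi)=\max\{\xi,0\}^3$. Let $v(t)=\sin t$ and $y^\delta=F(v)$. The functional $\Theta_\alpha$ is still strongly convex, and its minimizer $x_\alpha$ solves

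$$\alpha(x_\alpha-x_\alpha'')+f(x_\alpha)=f(v).$$

At a negative minimum of $x_\alpha$ the left side would be negative. Hence $x_\alpha\ge0$.

Suppose that (7) held. Since $J_\alpha(v)=\alpha^2\|v\|_s^2$, the functions $x_\alpha$ would be bounded in $H^{3/2}$, and $F(x_\alpha)\to F(v)$ as $\alpha\to0$. A subsequence would converge weakly in $H^{3/2}$, and uniformly, to some $x\ge0$ with $f(x)=f(v)$. Then $x=\max\{\sin t,0\}$. The even Fourier coefficients of this function are of exact order $j^{-2}$, so it is not in $H^{3/2}$. This is a contradiction, and so (7) does not follow from convexity of $\Theta_\alpha$ alone.

## 6. Conclusion

For periodic Hammerstein equations satisfying Assumptions 1 and 2, a damped Gauss-Newton iteration with one frozen derivative minimizes the Tikhonov functional globally, up to a constant factor. It needs no good initial guess, no small source element and no range invariance. With either parameter choice of Section 3, its error at each solution in $H^s$ is bounded by a constant times the local modulus of continuity.

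The constant $C_0$ has not been evaluated, and the index $s$ must be chosen in advance. General boundary conditions and the ranges $s<a$ and $s+a\le d$ are not treated here.
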